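# How Far Can Rao–Blackwellized Watermark Detection Be Improved? Exact Limits on Sibuya Sources and a 4/3 Worst-Case Bound for Causal Watermarks on Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2026) detect the Gumbel-max watermark with an e-process driven by one running sum, which they motivate through a surrogate exponential family. We study how much can be gained by replacing both the detector and the watermark. The competitors are all causal watermarks, which may distort the text but neither look ahead nor emit tokens of probability zero. Detectors know the key but not the next-token distributions.

We construct sources whose pivots follow the surrogate family in the large-vocabulary limit. On these sources, every competing level-$\alpha$ sequential test needs at least $1+\log(1/\alpha)/I$ tokens on average, where $I$ is the divergence of the surrogate from the null. The running sum, with a lowered threshold, attains this bound in the limit. When the parameter is unknown in a compact interval, a mixture e-process asymptotically attains the minimax regret over all competitors, up to an arbitrarily small additive constant.

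We also prove the sharp convex lower bound on the mean pivot in terms of entropy, which raises Aaronson's constant $\pi^2/6-1$ to the optimal $1/(2\log 2)$. It follows that, at each fixed entropy rate and for all sufficiently large vocabularies, the detector's worst-case log-growth cannot be improved by a factor of $4/3$. A factor of $1.27$ is possible at one bit per token.

*Keywords: Large Language Models; Watermark Detection; E-processes; Sibuya Distribution; Lower Bounds*

## 1 Introduction

Text from large language models (LLMs) is often read while it is still being generated, so a test of its origin should be able to stop early. Statistical watermarking supports such tests by tying each token to a secret key. Examples include the Gumbel-max rule (Aaronson, 2023), green–red lists (Kirchenbauer et al., 2023) and tournament sampling (Dathathri et al., 2024). Some schemes preserve the law of the text. Others distort it to obtain a stronger signal.

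For the Gumbel-max watermark, Luo et al. (2026) propose the e-process $(1-\lambda)^te^{\lambda S_t}$, where $S_t$ is the sum of Aaronson's scores, together with plug-in and mixture versions. The sum is sufficient in a surrogate exponential family, which gives the method its Rao–Blackwellized interpretation. The surrogate is not derived from a language model. Under the actual alternative, they show that some $\lambda$ gives positive log-growth when the next-token prediction (NTP) distributions are $m$-dependent and bounded away from point masses.

Earlier optimality results fix the watermark, use another criterion, or leave unspecified factors.

- Li et al. (2025) find minimax scores for a given watermark, and Su et al. (2026) characterize the admissible unbiased e-processes built from a given pivot.
- Tsur et al. (2025) design watermarks that maximize a gap in mean scores.
- Lattimore (2026) is closest to our question. For every symmetric i.i.d. source, he bounds the text length needed by any distortion-free scheme with i.i.d. keys, and a power-law score nearly matches the bound.

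His results and those of Li et al. (2024) indicate that Aaronson's sum can be far from optimal on particular sources. Its known guarantee in terms of entropy is that the mean score exceeds its null value by at least $\pi^2/6-1$ times the entropy. Aaronson (2023) stated this bound and Li et al. (2024) proved it. This leaves the following question.

> How much faster than the running sum can a detector be, if we may redesign the **watermark** as well and allow it to **distort** the text?

We answer it for causal watermarks on large vocabularies by realizing the surrogate family as a language model. Our contributions are as follows.

- **Sources on which the running sum is optimal.** Let each NTP distribution be uniform on a Sibuya-distributed number of random tokens. For every vocabulary size, we bound the power and the expected delay of every causal watermark. Gumbel-max with the running sum attains both bounds as the vocabulary grows, at every level and text length (Theorem 3.3).

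- **The exact cost of an unknown parameter.** An embedder could try to conceal the source parameter or signal it to the detector. On compact parameter intervals, we show that this gains only $o(1)$ nats over the whole text relative to mixture e-processes, when first the vocabulary and then the length grow (Theorem 3.4).

- **A sharp entropy inequality and a factor of 4/3.** We find the exact worst-case growth rate of the three e-processes of Luo et al., suitably tuned, at each entropy rate (Theorem 4.1 and Corollary 4.2). For large vocabularies, the greatest possible improvement of this rate is a factor between $1.27$ and $4/3$ (Theorem 4.3).

Several ingredients are classical. The maximum of a Sibuya (1979) number of exponential variables is known to be exponential; see Kozubowski and Podgórski (2018) for this law and its connection with random maxima. Random supports serve as hard instances in Huang et al. (2023). For a fixed experiment, the optimality of likelihood-ratio stopping goes back to Wald and Wolfowitz (1948), and the regret constant is that of Clarke and Barron (1994). Our lower bounds show that these values persist when an embedder controls the experiment. The reduction to nearly uniform vectors in Theorem 4.1 follows the method of Harremoës and Topsøe (2001).

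## 2 Preliminaries

### 2.1 The Rao–Blackwellized e-process

Let $\mathcal V$ be a vocabulary of size $N\ge2$. Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, $\gamma$ is Euler's constant and $\psi$ is the digamma function. The function $\mathsf H(u)=\psi(u+1)+\gamma$ extends the harmonic numbers. We write $\Gamma_T$ for a $\mathrm{Gamma}(T,1)$ variable.

We use the standard idealization of the Gumbel-max key as an array $(U_{t,w})$ of independent uniform variables. Given the NTP distribution $P_t$, set

$$W_t=\arg\max_{w:P_t(w)>0}\frac{\log U_{t,w}}{P_t(w)},\qquad Y_t=U_{t,W_t},\qquad Z_t=-\log(1-Y_t).$$

Then $W_t\sim P_t$. Given the past, $P_t$ and $W_t=w$, the variable $-\log Y_t$ is exponential with mean $P_t(w)$ (Fernandez et al., 2023). Hence

$$\mathbb E_P Z=\sum_w P(w)\,\mathsf H(1/P(w)),\qquad \mathbb E_P[-\log(-\log Y)]=\mathrm{Ent}(P)+\gamma. \tag{1}$$

The second identity is used by Fu et al. (2024). If instead the text is independent of the key, the $Z_t$ are i.i.d. $\mathrm{Exp}(1)$.

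With $S_t=\sum_{s\le t}Z_s$ and $E_t(\lambda)=(1-\lambda)e^{\lambda Z_t}$, the e-processes of Luo et al. are

$$M_t(\lambda)=(1-\lambda)^te^{\lambda S_t},\qquad M_t^{\rm mix}=\int M_t(\lambda)\,\pi(d\lambda),\qquad M_t^{\rm plug}=\prod_{s\le t}E_s(\lambda_s).$$

Here $\lambda_{s+1}$ is $1-s/S_s$ clipped to $[\lambda_{\min},\lambda_{\max}]\subset(0,1)$, and $\lambda_1$ is any point of that interval.

In the surrogate family, $Z$ is exponential with rate $1-\kappa$, where $0<\kappa<1$. Equivalently, $Y$ has density

$$f_\kappa(y)=(1-\kappa)(1-y)^{-\kappa}.$$

Throughout, we put

$$x=\frac{\kappa}{1-\kappa},\qquad J(u)=u-\log(1+u),\qquad I(\kappa)=\int_0^1f_\kappa\log f_\kappa=J(x).$$

### 2.2 Problem formulation

A *source* draws $P_t$, with fresh randomness, from a law that may depend on $(P_s,W_s)_{s<t}$. Every deterministic language model is a source. An i.i.d. source can be viewed as a language model whose NTP distributions at different prefixes were drawn independently in advance.

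**Definition 2.1.** A *causal watermark* consists of a random key $K$, independent of the source's randomness, and measurable rules

$$W_t=\mathsf S_t(K,P_1,\dots,P_t)\qquad\text{with}\qquad P_t(W_t)>0.$$

The key may be arbitrarily long, the rules may have memory, and $W_t$ need not have law $P_t$. We include any private randomness in $K$, since revealing it can only help the detector. All three schemes named at the start of the introduction are causal.

A detector observes $K$ and the tokens. It may know the law of the source, but it does not observe the $P_t$. The null hypothesis is that the text is independent of $K$. A *level-$\alpha$ sequential test* is a stopping time $\tau\ge1$ for $\mathcal F_t=\sigma(K,W_1,\dots,W_t)$ such that $\mathbb P(\tau<\infty)\le\alpha$ under every null.

Our lower bounds use only the null $\mathbb P_0$ under which the tokens are i.i.d. uniform. The only properties of an e-process that they use are that $M_T\ge0$ is $\mathcal F_T$-measurable and $\mathbb E_0M_T\le1$ for every $T$.

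## 3 Online Watermark Detection on Sibuya Sources

We first realize the surrogate family and compare it with an arbitrary causal watermark. We then treat known and unknown $\kappa$ in turn.

### 3.1 A source behind the surrogate family

Let $C$ be a positive integer with the Sibuya law

$$s_k:=\mathbb P(C>k)=\frac{\kappa(\kappa+1)\cdots(\kappa+k-1)}{k!},\qquad \mathbb E\,y^C=1-(1-y)^{1-\kappa}. \tag{2}$$

The second formula follows from $\sum_{k\ge0}s_ky^k=(1-y)^{-\kappa}$.

The source $\mathrm{Sib}_N(\kappa)$ acts independently at each step. It draws a copy $C_t$ of $C$ and samples $C_t$ tokens uniformly with replacement. It then takes $P_t$ to be uniform on the set $\mathcal A_t$ of sampled tokens.

**Proposition 3.1.** *Under the Gumbel-max watermark on $\mathrm{Sib}_N(\kappa)$, the pivots can be coupled with i.i.d. surrogate variables $Z_t^*\ge Z_t$ so that*

$$\mathbb P(Z_t\ne Z_t^*)\to0\qquad\text{and}\qquad\mathbb E(Z_t^*-Z_t)\to0\qquad\text{as }N\to\infty.$$

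*The convergence is uniform for $\kappa$ bounded away from $1$.*

A limit is unavoidable, because $\mathbb P(Y>1-u)\le Nu$ on a finite vocabulary. The source also has deterministic steps, so it violates the nondegeneracy assumption of Luo et al. The surrogate forces such a violation. If $\max_wP(w)\le1-\Delta$, then $\mathbb P(Y\le y)\le y^{1/(1-\Delta)}$, whereas the surrogate has $\mathbb P(Y\le y)\ge(1-\kappa)y$.

### 3.2 Comparison with an arbitrary watermark

Fix a causal watermark on $\mathrm{Sib}_N(\kappa)$ and denote the resulting law by $\mathbb P_\kappa$. Let $q_t(w)=\mathbb P_\kappa(W_t=w\mid\mathcal F_{t-1})$. The likelihood ratio against $\mathbb P_0$ is

$$L_t=\prod_{s\le t}Nq_s(W_s).$$

**Lemma 3.2.** *Almost surely, $q_t(B)\le(|B|/N)^{1-\kappa}$ for every $B\subseteq\mathcal V$. Consequently, every continuous convex function $\Psi$ on $[0,\infty)$ satisfies*

$$\frac1N\sum_w\Psi(Nq_t(w))\le\int_0^1\Psi(f_\kappa(y))\,dy. \tag{3}$$

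An embedder can place its token in a favored set only when $\mathcal A_t$ meets that set. Gumbel-max uses every such opportunity, simultaneously for the nested sets of tokens with the largest keys.

### 3.3 Exact limits on power and delay

**Theorem 3.3.** *Let $N\ge2$ and $\kappa,\alpha\in(0,1)$. Every causal watermark on $\mathrm{Sib}_N(\kappa)$ obeys the following bounds.*

*(a) Every level-$\alpha$ test based on $T$ tokens has power at most $\mathbb P\{\Gamma_T>(1-\kappa)z_{T,\alpha}\}$, where $\mathbb P(\Gamma_T>z_{T,\alpha})=\alpha$.*

*(b) Every level-$\alpha$ sequential test satisfies*

$$\mathbb E_\kappa\tau\ \ge\ 1+\frac{\log(1/\alpha)}{I(\kappa)}.$$

*(c) Every e-process satisfies $\limsup_T T^{-1}\log M_T\le I(\kappa)$ almost surely.*

*For the Gumbel-max watermark, the test $\{S_T>z_{T,\alpha}\}$ and the stopping rule*

$$\tau^*=\inf\{t\ge1:\ M_t(\kappa)\ge(1-\kappa)/\alpha\}$$

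*have level $\alpha$ for every $N$. They attain the bounds in (a) and (b) as $N\to\infty$.*

The test $\{S_T>z_{T,\alpha}\}$ does not involve $\kappa$. In the limit it is therefore uniformly most powerful on this family, even among tests that come with their own causal watermark. For the algorithm of Luo et al. with $\lambda=\kappa$, the entire available improvement comes from multiplying the threshold by $1-\kappa$. This is the usual correction for an exponential overshoot (Siegmund, 1985).

The power bound is stable under smoothing. Replace $P_t$ by $(1-\varepsilon)P_t+\varepsilon\,\mathrm{Unif}(\mathcal V)$, which gives a source satisfying both assumptions of Luo et al. A distortion-free watermark then leaves $\mathcal A_t$ with probability at most $\varepsilon$ per step. Moving those tokens into $\mathcal A_t$ gives a causal watermark on $\mathrm{Sib}_N(\kappa)$. Thus (a) holds for distortion-free causal watermarks on the smoothed source, with an extra term $T\varepsilon$.

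### 3.4 The cost of not knowing $\kappa$

Fix $0<\kappa_1<\kappa_2<1$, and put $\theta_i=-\log(1-\kappa_i)$ and $\ell=\theta_2-\theta_1$. For a causal watermark and an e-process, define the regret on the sources $\mathrm{Sib}_N(\kappa)$ by

$$\mathrm{Reg}_{N,T}=\sup_{\kappa\in[\kappa_1,\kappa_2]}\{T\,I(\kappa)-\mathbb E_\kappa\log M_T\}.$$

The embedding rules may depend measurably on $\kappa$. The law of the key and the e-process may not.

**Theorem 3.4.** *(a) As $T\to\infty$, uniformly over $N$, causal watermarks and e-processes,*

$$\mathrm{Reg}_{N,T}\ge\frac12\log\frac{T}{2\pi e}+\log\ell-o(1).$$

*(b) Let $0<\varepsilon<\theta_1$. Use the Gumbel-max watermark and the mixture under which $-\log(1-\lambda)$ is uniform on $[\theta_1-\varepsilon,\theta_2+\varepsilon]$. Then, as $T\to\infty$,*

$$\limsup_{N\to\infty}\mathrm{Reg}_{N,T}\le\frac12\log\frac{T}{2\pi e}+\log(\ell+2\varepsilon)+o(1).$$

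The classical lower bound does not apply directly, because the embedder chooses how much the text reveals about $\kappa$. We show that any embedder with logarithmic regret reveals the surrogate's sufficient statistic up to an error $o(\sqrt T)$.

## 4 Theoretical Guarantees at a Given Entropy

We now allow general sources and constrain only their entropy.

**Assumption A($h$).** When the tokens are sampled from the $P_t$, almost surely

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathrm{Ent}(P_t)\ge h.$$

This permits arbitrary dependence and deterministic steps.

Let $m:[0,\infty)\to[0,\infty)$ be the piecewise linear function through the points $(\log k,\mathsf H(k)-1)$, $k\ge1$. Its slopes

$$c_k=\frac1{(k+1)\log(1+1/k)}$$

increase to $1$, so $m$ is convex.

**Theorem 4.1.** *For every distribution $P$ on a finite vocabulary, the Gumbel-max pivot satisfies*

$$\mathbb E_PZ\ \ge\ 1+m(\mathrm{Ent}(P))\ \ge\ 1+\frac{\mathrm{Ent}(P)}{2\log2}.$$

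*The first inequality is an equality whenever $P$ is uniform on its support. Both are equalities for $P=(1/2,1/2)$.*

Thus $m$ is the largest convex function for which the bound holds on all vocabularies. The constant $1/(2\log2)\approx0.721$ replaces $\pi^2/6-1\approx0.645$ and cannot be raised. Define

$$R(h)=J(m(h)),\qquad\lambda_h=\frac{m(h)}{1+m(h)}.$$

**Corollary 4.2.** *Let $0<h\le\log N$ and use the Gumbel-max watermark. Under Assumption A($h$),*

$$\liminf_{T\to\infty}T^{-1}\log M_T(\lambda_h)\ge R(h)\quad\text{almost surely}.$$

*The same bound holds for $M^{\rm mix}$ if $\lambda_h$ lies in the support of $\pi$, and for $M^{\rm plug}$ if $\lambda_h\in[\lambda_{\min},\lambda_{\max}]$. There is an i.i.d. source satisfying A($h$) on which no tuning of these three e-processes has growth rate above $R(h)$.*

To compare this rate with all competitors, let $V_N(h)$ be the supremum of the numbers $v$ with the following property. Some causal watermark and e-process satisfy $\liminf_TT^{-1}\log M_T\ge v$ almost surely on every source obeying A($h$).

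**Theorem 4.3.** *(a) For every $h>0$ and all sufficiently large $N$, depending on $h$,*

$$R(h)\le V_N(h)<\tfrac43R(h).$$

*(b) For every $N\ge2$, we have $V_N(\log2)>1.27\,R(\log2)$.*

*(c) As $h\to\infty$, we have $\limsup_{N\to\infty}V_N(h)-R(h)\to0$.*

On large vocabularies, a distortion-free watermark and one running sum thus secure three quarters of the best worst-case rate, even against watermarks that distort the text. The fraction cannot be raised to $0.79$. At high entropy the additive gap vanishes, and both rates equal $h-\log h-(1-\gamma)+o(1)$. The constant $1-\gamma$ also appears in the optimal strong functional representation lemma of C. T. Li (2026).

Theorem 4.3 compares worst-case guarantees and does not assert near-optimality on each source. It does not cover embedders that look ahead or detectors that can evaluate the model. We do not determine the exact constant between $1.27$ and $4/3$.

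## 5 Numerical Illustration

The table evaluates the bounds in nats per token. No simulation is involved. The last column comes from (9) in the Appendix and is rounded up.

| Entropy $h$ | Rate implied by Aaronson's bound | Exact rate $R(h)$ | Upper bound on $\limsup_NV_N(h)$ |
|---|---|---|---|
| $0.6\log2$ | 0.0306 | 0.0376 | 0.0487 |
| $\log2$ | 0.0775 | 0.0945 | 0.1245 |
| $\log3$ | 0.1729 | 0.2272 | 0.2945 |

For an example of Theorem 3.3, take $\kappa=1/3$, $\alpha=0.05$ and $N\to\infty$. The threshold $1/\alpha$ gives an expected delay of about $37.0$ tokens. The lowered threshold gives about $32.7$, and no causal watermark does better.

## Appendix: Proofs

### A.1 Proofs of Proposition 3.1 and Lemma 3.2

Given $C_t$ and $\mathcal A_t$, the pivot $Y_t$ is the maximum of $|\mathcal A_t|$ independent uniforms. Add $C_t-|\mathcal A_t|$ further uniforms and call the overall maximum $Y_t^*$. By (2), $Y_t^*$ has density $f_\kappa$. Put $Z_t^*=-\log(1-Y_t^*)$.

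The two pivots can differ only if some token is sampled twice. This has probability at most $\epsilon_N=\mathbb E\min(1,C^2/N)$, which tends to $0$. By Cauchy–Schwarz,

$$\mathbb E(Z_t^*-Z_t)\le(1+x)\sqrt{2\epsilon_N}.$$

Uniformity follows because $C$ is stochastically increasing in $\kappa$. This proves the proposition.

For the lemma, $W_t\in B$ implies $\mathcal A_t\cap B\ne\emptyset$, and $\mathcal A_t$ is independent of $\mathcal F_{t-1}$. Therefore

$$q_t(B)\le1-\mathbb E(1-|B|/N)^C=(|B|/N)^{1-\kappa}.$$

Since $f_\kappa$ is increasing and $\int_{1-u}^1f_\kappa=u^{1-\kappa}$, every $c\ge0$ satisfies

$$\frac1N\sum_w(Nq_t(w)-c)_+=\max_B\Big\{q_t(B)-\frac{c|B|}N\Big\}\le\max_{0\le u\le1}\{u^{1-\kappa}-cu\}=\int(f_\kappa-c)_+.$$

The two distributions being compared both have mean one. These inequalities are therefore equivalent to the convex order (3). ∎

### A.2 Proof of Theorem 3.3

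Write $f=f_\kappa$ and $I=I(\kappa)$. Let $L_T^*=\prod_{t\le T}f(U_t)$ for independent uniforms $U_t$. Applying (3) to one factor at a time, starting with the last, gives

$$\mathbb E_0\Psi(L_T)\le\mathbb E\Psi(L_T^*)\quad\text{for continuous convex }\Psi. \tag{4}$$

**Part (a).** By (4), a level-$\alpha$ test $\phi$ satisfies, for every $c>0$,

$$\mathbb E_\kappa\phi=\mathbb E_0L_T\phi\le c\alpha+\mathbb E(L_T^*-c)_+.$$

Choose $c=(1-\kappa)^Te^{\kappa z_{T,\alpha}}$, so that $\mathbb P(L_T^*>c)=\alpha$. The right side becomes $\mathbb E[L_T^*;L_T^*>c]$. This is the probability of $\{S_T>z_{T,\alpha}\}$ under the surrogate, which is the stated bound.

**Part (b).** Define

$$g(u)=\begin{cases}1+x-\log u,&0<u\le1,\\(1+x)/u,&u\ge1.\end{cases}$$

Then $g(u)\le(1+x)/u$ everywhere, and $u\,g(u)$ is concave.

Under the surrogate, $f(Y)$ has the law of $e^X/(1+x)$, where $X$ is exponential with mean $x$. Apply (3) to $r\mapsto-r\,g(ur)$. For every $u>0$ this gives

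$$\mathbb E_\kappa[g(uNq_t(W_t))\mid\mathcal F_{t-1}]\ge\mathbb E\,g(se^X),\qquad s=\frac u{1+x}.$$

If $s\ge1$, the right side equals $1/s$. If $s<1$, condition on $se^X\ge1$. By memorylessness, both $g(se^X)$ and $1+x-\log(se^X)$ then have conditional mean $1$. The two expressions agree on the complementary event, so $\mathbb E\,g(se^X)=1-\log s$. Hence

$$I+\mathbb E\,g(se^X)=\begin{cases}1+x-\log u,&u\le1+x,\\I+(1+x)/u,&u\ge1+x.\end{cases} \tag{5}$$

This is at least $g(u)$. Only the range $1\le u\le1+x$ needs checking. There the difference vanishes at $u=1$ and has derivative $(1+x-u)/u^2\ge0$.

Put $b=(1-\kappa)/\alpha$. We have shown that $It+g(L_t/b)$ is a $\mathbb P_\kappa$-submartingale. Since $1/b\le1+x$, formula (5) shows that its mean at $t=1$ is at least $1+x+\log b$.

We may assume $\mathbb E_\kappa\tau<\infty$. The stopped process is nonnegative and dominated by

$$I\tau+1+x+|\log b|+\sum_{t\le\tau}\big(-\log Nq_t(W_t)\big)_+.$$

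This is integrable, because each summand has conditional mean at most $1/e$. Optional stopping now gives

$$1+x+\log b\le I\,\mathbb E_\kappa\tau+(1+x)\,b\,\mathbb E_\kappa L_\tau^{-1}\le I\,\mathbb E_\kappa\tau+1.$$

The last step uses $\mathbb E_\kappa L_\tau^{-1}\le\mathbb P_0(\tau<\infty)\le\alpha$. Finally, $x+\log b=I+\log(1/\alpha)$.

**Part (c).** We have $\mathbb E_\kappa[M_T/L_T]\le1$. For small $\delta>0$, (4) gives $\mathbb E_\kappa L_T^\delta\le(\int f^{1+\delta})^T$. Markov's inequality and the Borel–Cantelli lemma yield

$$\limsup_T\frac{\log M_T}T\le\limsup_T\frac{\log L_T}T\le\frac1\delta\log\int f^{1+\delta}\quad\text{almost surely}.$$

The right side tends to $I$ as $\delta\downarrow0$.

**Attainment.** For the fixed-length test, apply Proposition 3.1.

For $\tau^*$, note that $(1-\kappa)M_{t-1}(\kappa)<b$ on $\{\tau^*\ge t\}$, including at $t=1$. With exponential pivots, the overshoot of $\log M_t(\kappa)$ above $\log b$ is therefore exponential. Its mean is $\kappa$ under the null and $x$ under the surrogate. Under the null,

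$$1\ge\mathbb E[M_{\tau^*}(\kappa);\tau^*<\infty]=\frac b{1-\kappa}\,\mathbb P(\tau^*<\infty),$$

so the test has level $\alpha$. Under the surrogate, Wald's identity gives $I\,\mathbb E\tau^*=\log b+x$, which matches (b).

It remains to let $N\to\infty$. Each probability $\mathbb P_\kappa(\tau^*>t)$ converges to its surrogate value by Proposition 3.1. The variable $E_1(\kappa)^{-1/2}$ is bounded, and its mean tends to $\int\sqrt f<1$. Thus

$$\mathbb P_\kappa(\tau^*>t)\le\sqrt b\,\big(\mathbb E_\kappa E_1(\kappa)^{-1/2}\big)^t$$

decays geometrically, uniformly for large $N$. The expected delays converge. ∎

### A.3 Proof of Theorem 3.4

**Part (a).** Let $\theta=-\log(1-\kappa)$ be uniform on $[\theta_1,\theta_2]$, and take expectations under the resulting joint law. Constants $A$ depend only on $\kappa_1,\kappa_2$ and may change from line to line.

*Step 1: rank the tokens.* Let $\bar q_t$ be the conditional law of $W_t$ given $\mathcal F_{t-1}$. As before, $q_t$ conditions on $\kappa$ as well. Both give every token mass at least $(1-\kappa_2)/N$, because $\mathbb P_\kappa(C_t=1)=1-\kappa$.

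Order the tokens by increasing $\bar q_t$, breaking ties by label. Assign them consecutive intervals of length $1/N$ in $(0,1)$. Let $p_t$ and $\bar p_t$ be the step densities with values $Nq_t(w)$ and $N\bar q_t(w)$ on the interval of $w$. Thus $\bar p_t$ is nondecreasing.

Let $F_t$ be the distribution function of $p_t$. Then

$$1-F_t(y)\le(1-y)^{1-\kappa}. \tag{6}$$

Lemma 3.2 gives this at multiples of $1/N$. Between those points the left side is linear and the right side is concave.

*Step 2: decompose the regret.* Write $f=f_\kappa$, and put

$$r_t=I(\kappa)-\int p_t\log\bar p_t,\qquad\bar r=\sum_{t\le T}\mathbb E\,r_t.$$

The likelihood ratio of the mixture against $\mathbb P_0$ is $\bar L_T=\prod_tN\bar q_t(W_t)$. Jensen's inequality gives $\mathbb E\log M_T\le\mathbb E\log\bar L_T$, so $\mathrm{Reg}_{N,T}\ge\bar r$. Moreover,

$$r_t=\Big\{I(\kappa)-\int p_t\log p_t\Big\}+\mathrm{KL}(p_t\|\bar p_t),\qquad r_t\ge\mathrm{KL}(f\|\bar p_t). \tag{7}$$

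The term in braces is nonnegative by (3). The second relation holds because $p_t$ is stochastically smaller than $f$ by (6), and $\log\bar p_t$ is nondecreasing.

By the chain rule, $\sum_t\mathbb E\,\mathrm{KL}(p_t\|\bar p_t)$ is the mutual information between $\theta$ and $(K,W_1,\dots,W_T)$. So $\bar r$ is at least this information. We may assume $\bar r\le\log T$, since otherwise the claim is immediate for large $T$.

*Step 3: recover the sufficient statistic.* Using auxiliary randomness, draw $\tilde Y_t$ uniformly from the interval of $W_t$. Set

$$\tilde Z_t=-\log(1-\tilde Y_t),\qquad Z_t^\circ=-e^\theta\log(1-F_t(\tilde Y_t)).$$

Given $\kappa$ and the past, $\tilde Y_t$ has density $p_t$. Hence the variables $e^{-\theta}Z_t^\circ$ are i.i.d. $\mathrm{Exp}(1)$, and $Z_t^\circ\ge\tilde Z_t$ by (6).

Let $D_t$ be the conditional mean of $Z_t^\circ-\tilde Z_t$ given $\kappa$ and the past. Since $\log f(y)=\log(1-\kappa)-\kappa\log(1-y)$,

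$$\kappa D_t=\int(f-p_t)\log f=I(\kappa)-\int p_t\log p_t+\mathrm{KL}(p_t\|f)\le r_t+\mathrm{KL}(p_t\|f).$$

The squared Hellinger distance is at most the divergence. So (7) and the triangle inequality give $\int(\sqrt{p_t}-\sqrt f)^2\le4r_t$. We also have

$$u\log u-u+1\le A(\sqrt u-1)^2(1+\log_+u)\qquad(u\ge0),$$

because the ratio of the two sides has finite limits at $0$, $1$ and $\infty$. Hölder's inequality now gives

$$\mathrm{KL}(p_t\|f)\le A\,r_t^{2/3}\Big\{\int\max(p_t,f)\,\big(1+\log_+(p_t/f)\big)^3\Big\}^{1/3}.$$

Fix $\delta>0$ with $(1+\delta)\kappa_2<1$. Since $f\ge1-\kappa_2$, the last integral is at most $A+A\int p_t^{1+\delta}$. By (3), $\int p_t^{1+\delta}\le\int f^{1+\delta}\le A$. Summing over $t$ and using concavity, we obtain

$$\mathbb E\sum_{t\le T}(Z_t^\circ-\tilde Z_t)\le A\big(\bar r+T^{1/3}\bar r^{2/3}\big)=o(\sqrt T).$$

*Step 4: bound the information.* Define

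$$\hat\theta=\log\max\Big(1,\frac1T\sum_t\tilde Z_t\Big),\qquad\theta^\circ=\log\max\Big(1,\frac1T\sum_tZ_t^\circ\Big).$$

Step 3 gives $\sqrt T\,\mathbb E|\hat\theta-\theta^\circ|\to0$. Since $\theta>0$,

$$T\,\mathbb E(\theta^\circ-\theta)^2\le T\,\mathbb E\log^2(\Gamma_T/T)=T\{\psi'(T)+(\psi(T)-\log T)^2\}\to1.$$

For $c>0$, let $\chi_c(v)$ equal $v^2/2$ when $|v|\le c$ and $c|v|-c^2/2$ otherwise. This function is $c$-Lipschitz and at most $v^2/2$. Therefore

$$\mathbb E\,\chi_c\big(\sqrt T(\theta-\hat\theta)\big)\le\tfrac12+o(1).$$

The estimate $\hat\theta$ uses only the key, the tokens and the auxiliary randomness. By data processing, $\bar r$ is at least the mutual information between $\theta$ and $\hat\theta$. Bound the conditional differential entropy of $\theta$ by its cross-entropy with the density proportional to $\exp\{-\chi_c(\sqrt T(\cdot-\hat\theta))\}$. This gives

$$\bar r\ge\log\ell+\tfrac12\log T-\log\int e^{-\chi_c(v)}dv-\tfrac12-o(1).$$

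All errors are uniform in $N$ and in the watermark. The integral tends to $\sqrt{2\pi}$ as $c\to\infty$, which proves (a).

**Part (b).** The function $\log M_T^{\rm mix}$ is $1$-Lipschitz in $S_T$. By Proposition 3.1, it suffices to compute under the surrogate. There $\mathbb E\log M_T(\kappa)=TI(\kappa)$, and $e^{-\theta}S_T$ has the law of $\Gamma_T$.

Write $e^{-\theta}S_T=T+\sqrt T\xi_T$, and let $-\log(1-\lambda)=\theta+v/\sqrt T$. For fixed $c$ and $|v|\le c$,

$$\log\frac{M_T(\lambda)}{M_T(\kappa)}=-v\sqrt T+(T+\sqrt T\xi_T)\big(1-e^{-v/\sqrt T}\big)=\xi_Tv-\frac{v^2}2+O\Big(\frac{1+|\xi_T|}{\sqrt T}\Big).$$

Once $c/\sqrt T\le\varepsilon$, we may restrict the mixture to these values of $\lambda$. Uniformly in $\kappa$, this gives

$$TI(\kappa)-\mathbb E\log M_T^{\rm mix}\le\log(\ell+2\varepsilon)+\tfrac12\log T-\mathbb E\log\int_{-c}^ce^{\xi_Tv-v^2/2}dv+o(1).$$

The logarithm of the integral is Lipschitz in $\xi_T$. Also, $\xi_T$ converges in law to a standard normal $\xi$ and has second moment one. So we may replace $\xi_T$ by $\xi$ at a cost of $o(1)$. As $c\to\infty$, the expectation increases to $\mathbb E\xi^2/2+\frac12\log(2\pi)=\frac12\log(2\pi e)$. ∎

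### A.4 Proof of Theorem 4.1

Let $m_k(h)=\mathsf H(k)-1+c_k(h-\log k)$, so that $m=\max_km_k$. We must show that

$$G_k(P)=\mathbb E_PZ-1-m_k(\mathrm{Ent}(P))$$

is nonnegative for every $k$.

*Step 1: derivative bounds.* Binet's formula states that

$$\psi(u)=\log u-\frac1{2u}-2\int_0^\infty\frac{t\,dt}{(t^2+u^2)(e^{2\pi t}-1)}.$$

Combined with (1), it shows that $G_k(P)$ differs by a constant from $\sum_w\varphi_k(P(w))$, where

$$\varphi_k(p)=-(1-c_k)\,p\log p+\frac{p^2}2-\beta(p),\qquad\beta(p)=2\int_0^\infty\frac{p^3\,t\,dt}{(1+p^2t^2)(e^{2\pi t}-1)}.$$

For real $z$ we have $z^3/(1+z^2)=z-\mathrm{Re}\,(z+i)^{-1}$. The $n$th derivative of this function is at most $n!$ in absolute value for $n\ge2$. Differentiating under the integral gives

$$|\beta'''|\le12\int_0^\infty\frac{t\,dt}{e^{2\pi t}-1}=\frac12,\qquad|\beta''''|\le48\int_0^\infty\frac{t^2\,dt}{e^{2\pi t}-1}=\frac{12\zeta(3)}{\pi^3}<\frac12.$$

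Since $\beta''(0)=0$, we also have $|\beta''(p)|\le p/2$.

*Step 2: the shape of a minimizer.* The function

$$p\,\varphi_k''(p)=-(1-c_k)+p-p\beta''(p)$$

is negative near zero. Its derivative is at least $1-p$, which is positive on $(0,1)$. So for some $p_0\in(0,1]$, the function $\varphi_k$ is strictly concave on $[0,p_0]$ and strictly convex on $[p_0,1]$.

A minimizer of $G_k$ on the simplex therefore has at most one coordinate in $(0,p_0)$, and its coordinates in $[p_0,1]$ are equal. Up to order and zero entries, it has the form

$$P_v=(\underbrace{u,\dots,u}_{j},v),\qquad u=\frac{1-v}j,\qquad0\le v\le\frac1{j+1},$$

for some $j\ge1$. Its entropy lies in $[\log j,\log(j+1)]$, where $m_j=m\ge m_k$. It thus suffices to prove that $D(v)=G_j(P_v)$ is nonnegative.

*Step 3: the one-dimensional inequality.* The function $D$ vanishes at both endpoints, where $P_v$ is uniform on its support. Furthermore,

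$$D'(v)=\varphi_j'(v)-\varphi_j'(u),\qquad D'''(v)=\varphi_j'''(v)-j^{-2}\varphi_j'''(u).$$

In particular, $D'$ vanishes at the right endpoint.

The inequality $-\log(1-a)\ge a/(1-a/2)$ at $a=1/(j+1)$ gives $1-c_j\ge1/(2j+2)$. For $0<p\le1/j$, Step 1 then yields

$$\varphi_j''''(p)\le-\frac{j^3}{j+1}+\frac12\le0,\qquad\varphi_j'''(p)\ge\frac{j^2}{2(j+1)}-\frac12.$$

Since $v\le u\le1/j$, the first bound gives $D'''(v)\ge(1-j^{-2})\varphi_j'''(u)$. The right side is zero for $j=1$, and it is positive for $j\ge2$ by the second bound.

Thus $D'$ is convex, and $\{D'\le0\}$ is an interval containing the right endpoint. So $D$ is first nondecreasing and then nonincreasing. As it vanishes at both endpoints, $D\ge0$.

The second inequality of the theorem is $m\ge m_1$. The equality cases follow from (1). ∎

### A.5 Proof of Corollary 4.2

The Gumbel-max watermark preserves the law of $(P_t,W_t)_{t\ge1}$. Each $Z_t$ is at most the maximum of $N$ fresh standard exponentials, so its conditional second moment is bounded. Hence $S_T=O(T)$ and $Z_T/T\to0$ almost surely.

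The martingale strong law, Theorem 4.1, and the convexity and monotonicity of $m$ give

$$\liminf_TS_T/T\ge1+m(h).$$

Since $\log(1-\lambda_h)+\lambda_h(1+m(h))=R(h)$, the claim for $M_T(\lambda_h)$ follows. For the mixture, restrict the integral to an arbitrarily small neighborhood of $\lambda_h$.

For the plug-in process, $\lambda_{t+1}$ maximizes $M_t(\lambda)$ on $[\lambda_{\min},\lambda_{\max}]$. The standard follow-the-leader induction on $T$ gives

$$\sum_{t\le T}\log E_t(\lambda_t)\le\max_{\lambda\in[\lambda_{\min},\lambda_{\max}]}\log M_T(\lambda)\le\sum_{t\le T}\log E_t(\lambda_{t+1}).$$

The outer sums differ by at most $\sum_t\{Z_t+(1-\lambda_{\max})^{-1}\}|\lambda_{t+1}-\lambda_t|$. This is $o(T)$, because

$$|\lambda_{t+1}-\lambda_t|\le\Big|\frac{S_t}t-\frac{S_{t-1}}{t-1}\Big|\to0.$$

This proves the claim for $M^{\rm plug}$.

For sharpness, choose $k<N$ with $\log k\le h\le\log(k+1)$. Let the $P_t$ be i.i.d. and uniform on either $k$ or $k+1$ tokens, with mean entropy $h$. Then $S_T/T\to1+m(h)$, so $T^{-1}\log\sup_\lambda M_T(\lambda)\to R(h)$. This supremum dominates all three e-processes. ∎

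### A.6 Proof of Theorem 4.3

**Part (a).** The lower bound is Corollary 4.2.

Let $\eta(x)=\mathbb E\log C$ for the law (2) with $\kappa=x/(1+x)$. The coupling in Section A.1 gives $x=\mathbb E\,\mathsf H(C)-1=\sum_{k\ge1}s_k/(k+1)$. Therefore

$$\eta(x)=x+\sum_{k\ge1}s_kd_k,\qquad d_k=\log\Big(1+\frac1k\Big)-\frac1{k+1}>0. \tag{8}$$

As $\sum_kd_k=1-\gamma$, the function $\eta$ is continuous and strictly increasing, with $\eta(0)=0$. The difference $\eta(x)-x$ is nondecreasing. Let $x_h=\eta^{-1}(h)$.

By dominated convergence, $\mathbb E\log|\mathcal A_t|\to\eta(x)$ as $N\to\infty$. If $x>x_h$, then $\mathrm{Sib}_N(\kappa)$ satisfies A($h$) for all large $N$. Theorem 3.3(c) now gives

$$\limsup_{N\to\infty}V_N(h)\le J(x_h).$$

It remains to compare $x_h$ with $m(h)$.

First, $\eta$ is concave. By (1), $\eta(x)=\mathbb E\,\Phi((1+x)\Gamma_1)-\gamma$, where $\Phi(z)=-\log(-\log(1-e^{-z}))$. The derivative $\Phi'(z)=\int_0^1(1-e^{-z})^{-s}ds$ is decreasing.

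Next, $ks_k$ is nondecreasing in $k$, and $d_k\ge1/\{2(k+1)(k+2)\}$. The tail of (8) beyond $k=6$ is then bounded below by a telescoping series, which gives

$$\eta(x)\ge x+\sum_{k=1}^6s_kd_k+\frac{3s_6}{112}.$$

Evaluating the right side at three points yields

$$\eta(0.345)>0.4171>0.6\log2,\qquad\eta(0.585)>0.6932>\log2,\qquad\eta(0.975)>1.126>\log3. \tag{9}$$

The inverse $m^{-1}$ is linear on $[0,1/2]$ and on $[1/2,5/6]$. Its values at $0$, $1/2$ and $5/6$ are $0$, $\log2$ and $\log3$. Beyond $5/6$ its slope is at most $4\log(4/3)<1.17$.

Consider $\eta(1.17y)-m^{-1}(y)$. It is concave on each of the two intervals, and nonnegative at their endpoints by (9). It is nondecreasing beyond $5/6$. Hence it is nonnegative everywhere, and

$$x_h\le1.17\,m(h)\quad\text{for all }h.$$

The same concavity argument on $[0,0.3]$, with the first inequality of (9), gives

$$x_h\le1.15\,m(h)\quad\text{when }m(h)\le0.3.$$

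For $a>1$, the functions $J(ay)$ and $J(y)$ vanish at $y=0$. The ratio of their derivatives is $a^2(1+y)/(1+ay)$, which decreases from $a^2$. So $J(ay)/J(y)$ also decreases from $a^2$. Consequently,

$$\frac{J(x_h)}{R(h)}\le\max\Big\{1.15^2,\ \frac{J(0.351)}{J(0.3)}\Big\}<1.3327<\frac43.$$

**Part (b).** Use the Gumbel-max watermark with the factors $(-\log Y_t)^{-1/3}/\Gamma(2/3)$, which have null mean one. Their logarithms have bounded conditional variance for fixed $N$. Under A($\log2$), identity (1) and the martingale strong law show that their product has growth rate at least

$$\frac{\log2+\gamma}3-\log\Gamma(2/3)>0.1203.$$

On the other hand, $R(\log2)=\frac12-\log\frac32<0.0946$. The ratio exceeds $1.27$.

**Part (c).** As $h\to\infty$, the parameter $\kappa$ corresponding to $x_h$ tends to $1$, so every $s_k$ tends to $1$. By (8), $h-x_h\to1-\gamma$. The definition of $m$ gives $h-m(h)\to1-\gamma$ as well. Since $J$ is $1$-Lipschitz, $J(x_h)-R(h)\to0$. ∎
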